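# ABSOLUTELY CONTINUOUS COSTATES FOR DUAL CONTROL PROBLEMS WITH TIME-INVARIANT STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we extend Murray's existence and duality theorem for convex control problems with linear mixed constraints to problems whose constraints restrict the state. The restriction comes from a subsystem with constant coefficients and a smooth, superlinear, locally strongly convex cost. Its constraints may be degenerate. We assume the usual attainability conditions, an admissible arc interior to the state constraint, and an endpoint cost that incorporates this constraint. If finitely many systems of linear inequalities are inconsistent, then strong duality holds and both problems have absolutely continuous solutions. For problems with constant coefficients this criterion is exact up to closure: it fails precisely on the closure of the set of right-hand sides for which some horizon and cost satisfying the other assumptions leave the dual without a solution.

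## 1. Introduction

In this paper we ask when a convex control problem with linear dynamics and linear mixed constraints, and its dual, can both be solved by absolutely continuous arcs. Murray [10, Theorem 3] proved that they can, under growth and attainability conditions, if every constraint can be met from every state by making the controls large. That hypothesis excludes state constraints, whether explicit or implied by the mixed constraints. We allow Murray's system to be driven by a subsystem with constant coefficients, a smooth and locally strongly convex cost, and linear constraints that may restrict the state. Either system may be absent. Under an interiority assumption we find an algebraic condition on the subsystem (Assumption 4) under which the dual problem retains an absolutely continuous solution whenever the primal problem has a solution and satisfies its attainability condition. The main results are Theorem 1, which contains Murray's theorem, and Theorem 2. The latter shows that Assumption 4 is necessary if the conclusion is to hold for all horizons and permitted costs, and to survive small changes in the right-hand sides.

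Duality over absolutely continuous arcs in the absence of state constraints is due to Rockafellar [13]. With state constraints the general theory yields costates of bounded variation; see Rockafellar [14] and Pennanen and Perkkiö [11], and for mixed constraints [3] and [5]. Becerril and Cortez [2] give conditions that remove the singular multiplier of a single nonregular mixed constraint. The work closest to ours is the regularity theory begun by Hager [8], who assumed linear independence of the active constraints. Galbraith and Vinter [7] and Shvartsman and Vinter [16] weakened this to positive linear independence. Frankowska [6] used strict monotonicity of the gradient of the Hamiltonian in normal directions, and Bonnans [4] treated constraints of higher order. This theory covers nonlinear dynamics, which we do not, but it obtains regular costates from nondegeneracy of the constraints. Under our condition, costates with jumps and Cantor parts can exist. We select an absolutely continuous one by moving the singular mass forward in time until it reaches the endpoint.

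## 2. The primal and dual problems

On $T=[t_0,t_1]$ we consider

$$
(P)\qquad \text{minimize}\quad \Psi_P(x,u)=l(x(t_0),x(t_1))+\int_T[ax+f(t,u)]\,dt
$$

subject to

$$
\dot x=Ax+Bu+c,\qquad Cx+Eu+d\ge0 .
$$

Here $x:T\to\mathbf R^n$ is absolutely continuous and $u$ is measurable. The coefficients are measurable and essentially bounded, $f$ is a normal convex integrand, and $l$ is proper, convex and lower semicontinuous. A pair satisfying the constraints is *admissible*, whatever its cost. An optimal solution is understood to have finite cost.

The dual problem is

$$
(D)\qquad \text{minimize}\quad \Psi_D(p,w,u^*)=m(p(t_0),p(t_1))+\int_T[pc+wd+f^*(t,u^*)]\,dt
$$

subject to

$$
\dot p=a-pA-wC,\qquad u^*=pB+wE,\qquad w\ge0,
$$

where $p$ is absolutely continuous, $w$ is measurable, and $m(p_0,p_1)=l^*(p_0,-p_1)$. Sign restrictions on $u$ are counted among the rows of the constraints. Eliminating their multipliers gives the dual problem of [10].

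We write $|\cdot|$ for the sum of the absolute values of the components and $\|\cdot\|$ for the Euclidean norm.

**ASSUMPTION 1.** We have $x=(x^1,x^2)$, $u=(u^1,u^2)$ and $f=f^1(t,u^1)+f^2(t,u^2)$. The constraints consist of a *first system*, with constant coefficients,

$$
\dot x^1=A^1x^1+B^1u^1+c^1,\qquad C^1x^1+E^1u^1+d^1\ge0,
$$

and a *second system*

$$
\dot x^2=A^2(t)x+B^2(t)u^2+c^2(t),\qquad C^2(t)x+E^2(t)u^2+d^2(t)\ge0,\qquad u^2\ge0 .
$$

Either may be absent. The second system satisfies the assumptions of [10]:

(i) $E^2(t)$ is nonnegative, and each of its rows has an entry exceeding a fixed positive number;

(ii) $f^2$ is finite for $u^2\ge0$, and $f^2(t,\lambda u^2)/\lambda\to\infty$ as $\lambda\to\infty$ for each nonzero $u^2\ge0$;

(iii) for each vector $\gamma$ there are constant vectors $y,y^*\ge\gamma$ such that $f^2(t,y)$ and $(f^2)^*(t,y^*)$ have summable majorants.

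**ASSUMPTION 2.** The function $f^1$ is finite, continuous, and differentiable in $u^1$. On bounded sets its gradient $f^1_u$ is Lipschitz in $(t,u^1)$ and strongly monotone in $u^1$, uniformly in $t$. Also $f^1(t,u^1)/|u^1|\to\infty$ as $|u^1|\to\infty$, uniformly in $t$.

The function $\|u^1\|^2+\|u^1\|^4$ is an example. The *state constraint* is the polyhedron

$$
X=\{x:\ C^1x^1+E^1u^1+d^1\ge0\text{ for some }u^1\}.
$$

**ASSUMPTION 3.** We have $\operatorname{dom}l\subset X\times X$, and some admissible pair has $x(t)\in\operatorname{int}X$ for all $t\in T$.

The first requirement can always be arranged without changing (P), although this changes $m$. If the first system is absent, both requirements hold. Indeed $X=\mathbf R^n$, and we may take each control to be a large multiple of $1+|x|$.

The last assumption concerns only the first system, so we drop the superscript $1$ for the rest of this section. Let $C_i,E_i$ be the rows of $C,E$, and put

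$$
K=\{w\ge0:\ wE=0\},\qquad V_I=\operatorname{span}\{E_i:i\in I\}.
$$

By Farkas' lemma, $X$ is described by the inequalities $w(Cx+d)\ge0$, $w\in K$.

**DEFINITIONS.** A pair $(w,I)$, with $w\in K$ and $\operatorname{supp}w\subset I$, is *critical* if

$$
wCB\in V_I\qquad\text{but}\qquad (wCA,wCB)\notin\operatorname{span}\{(C_i,E_i):i\in I\}.
$$

It is *grazed* at a point $(x,u)$ with $Cx+Eu+d\ge0$ if there is a vector $y$ such that, with $v=Ax+Bu+c$,

$$
C_ix+E_iu+d_i=0\ \text{ and }\ C_iv+E_iy=0\quad(i\in I),\qquad wC(Av+By)\ge0. \tag{1}
$$

If $y$ is read as $\dot u$, then (1) says that the constraints in $I$ are active to first order and that $w(Cx+d)$ has nonnegative second derivative.

**ASSUMPTION 4.** No critical pair is grazed.

The proof of Theorem 2 shows that only finitely many pairs need to be tested, each by the linear system (1). As an example, take

$$
\dot x_1=u+x_2,\qquad \dot x_2=\gamma,\qquad x_1\ge0,\qquad u\ge0 .
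$$

Up to scaling there is one critical pair, $w=(1,0)$ and $I=\{1,2\}$. Assumption 4 holds exactly when $\gamma<0$.

Below, $\kappa$ denotes constants depending only on the four matrices of the first system, while $\Gamma$ may depend on the problem and its solution. We use Carathéodory's theorem in the following form. A linear combination of vectors can be rewritten using an independent subfamily of those that occur, without changing the signs of the coefficients. For a fixed finite family, the new coefficients are bounded by a constant times the norm of the sum.

## 3. Construction of a costate of bounded variation

Define

$$
L(t,x,v)=\inf_u\{ax+f(t,u):\ v=Ax+Bu+c,\ Cx+Eu+d\ge0\},
$$

$$
M(t,p,q)=\sup_{x,v}\{qx+pv-L(t,x,v)\},
$$

and

$$
\Phi_P(x)=l(x(t_0),x(t_1))+\int_TL(t,x,\dot x)\,dt,\qquad
\Phi_D(p)=m(p(t_0),p(t_1))+\int_TM(t,p,\dot p)\,dt .
$$

Let $C_l=\operatorname{dom}l$. Let $C_L$ be the set of endpoint pairs of absolutely continuous arcs with $L(t,x,\dot x)<\infty$ a.e. Define $C_m$ and $C_M$ in the same way.

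**PROPOSITION 1.** *Under Assumptions 1 through 3, $L$ and $M$ are normal convex integrands, and*

$$
M(t,p,q)=\min\{pc+wd+f^*(t,pB+wE):\ w\ge0,\ q=a-pA-wC\}. \tag{2}
$$

*Along measurable arguments, the minima defining $L$ and $M$ are attained measurably where they are finite. Moreover:*

(i) *for each $\xi\in X$ there is a summable $v$ such that $L(t,\xi,v(t))$ has a summable majorant;*

(ii) *for each $\bar p\in\mathbf R^n$ there is a summable $q$ such that $M(t,\bar p,q(t))$ has a summable majorant;*

(iii) *$C_M\ne\emptyset$.*

**PROOF.** The sets $\{u:u^2\ge0,\ f(t,u)\le\alpha\}$ are compact. Hence $L$ and its conjugate are normal [15, Proposition 14.47 and Theorem 14.50]. The constraint polyhedron meets $\mathbf R^n\times\operatorname{int}\operatorname{dom}f(t,\cdot)$, so the multiplier theorem for affine constraints [12, Theorem 28.2] gives (2). Measurable minimizers exist by [15, Theorem 14.37].

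For (i), use a constant control whose second component is large and is chosen as in Assumption 1(iii). For (ii), take a constant $y^*\ge\bar p^2B^2(t)$ as in that assumption. Let $w$ equal $y^*-\bar p^2B^2(t)$ on the rows $u^2\ge0$ and zero elsewhere, and put $q=a-\bar pA$. The same choice along a solution of $\dot p=a-pA$ gives (iii). *Q.E.D.*

Thus (P) and (D) are equivalent to minimizing $\Phi_P$ and $\Phi_D$. The next result is a version of Rockafellar's duality theorem in [14]. We prove it in a form that applies to both problems. The support function of $X$ is denoted by $\sigma_X$.

**PROPOSITION 2.** *Let $L$ be any normal convex integrand and $X$ any polyhedron such that $L(t,x,v)<\infty$ implies $x\in X$. Suppose that (i) above holds, that (ii) holds for some $\bar p$, and that some arc with $L(t,x,\dot x)<\infty$ a.e. stays in $\operatorname{int}X$.*

*If $\operatorname{ri}C_l\cap\operatorname{ri}C_L\ne\emptyset$, then $\inf\Phi_P<\infty$. If this infimum is finite, there are a vector $p_0$ and a measure $\eta=\dot p\,dt+\eta_s$, with $\eta_s$ singular, such that $p(t)=p_0+\eta([t_0,t])$ satisfies*

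$$
m(p_0,p(t_1))+\int_TM(t,p,\dot p)\,dt+\int_T\sigma_X(d\eta_s)\le-\inf\Phi_P. \tag{3}
$$

**PROOF.** Let $Q\subset X$ be a polytope. Triangulate $Q$ and interpolate the functions given by (i) at the vertices. This yields a function $k(t,\xi)$ on $T\times Q$ which is Lipschitz in $\xi$ with a summable constant. Both $|k|$ and $L(t,\xi,k(t,\xi))$ have summable majorants independent of $\xi$.

Let $x$ be an arc in $\operatorname{int}X$ with $L(t,x,\dot x)<\infty$ a.e. Choose $Q$ to contain the balls of some radius $\rho>0$ about all the points $x(t)$. Let $\beta$ be a summable majorant of $|k-\dot x|$ and of $L(t,\xi,k)$. For small $\varepsilon>0$,

$$
\theta(t)=\varepsilon\exp\Big(\frac2\rho\int_{t_0}^t\beta\Big)\le1 .
$$

Choose $j>0$ so that $N=\{t:L(t,x,\dot x)>j\}$ satisfies $\int_N\beta\le\rho\varepsilon/2$. Put $\lambda=1$ on $N$ and $\lambda=\theta$ elsewhere. For continuous $e$ with $|e|\le\rho\varepsilon/2$, solve

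$$
\dot z=\lambda\big[k\big(t,x+\Pi((z+e)/\lambda)\big)-\dot x\big],\qquad z(t_0)=0,
$$

where $\Pi$ is a Lipschitz retraction onto the ball of radius $\rho$. Then

$$
|z(t)|\le\int_{t_0}^t\theta\beta+\int_N\beta\le\rho\theta(t)/2 ,
$$

so $\Pi$ acts as the identity. Convexity gives

$$
L(t,x+z+e,\dot x+\dot z)\le j+\beta. \tag{4}
$$

Let $F(\xi_0,\xi_1)$ be the infimum of $\int L$ over arcs with these endpoints. Every point of $C_L$ is a limit of endpoints of arcs of the kind just considered, by taking convex combinations with the interior arc. Taking $e=0$ and $\varepsilon\to0$ in (4), we find that $\operatorname{dom}F$ is dense in $C_L$. These convex sets therefore have the same relative interior, and $\inf\Phi_P=\inf(l+F)<\infty$.

Suppose the infimum is finite. Then $F$ is proper. Fenchel's theorem [12, Theorem 31.1] gives $p_0,p_1$ with $\inf\Phi_P=\psi(0)-m(p_0,p_1)$, where, for continuous $e$,

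$$
\psi(e)=\inf_x\Big\{p_0x(t_0)-p_1x(t_1)+\int_TL(t,x+e,\dot x)\,dt\Big\}.
$$

By (4), the convex function $\psi$ is bounded above near $0$ in the uniform norm. It thus has a subgradient at $0$, which is a measure $\eta$.

Put $e=\xi-x$ in the subgradient inequality. Adding constants to $x$ shows that $p_1=p_0+\eta(T)$. Integration by parts then gives

$$
\int_T\xi\,d\eta+\int_T[pv-L(t,\xi,v)]\,dt\le-\psi(0) \tag{5}
$$

for continuous $\xi$ and summable $v$.

This extends to bounded Borel functions $\xi$ with values in $X$ and with $L(t,\xi,v)$ summable. Indeed, let $Q\subset X$ be a polytope containing the values of $\xi$. By Lusin's theorem, $\xi$ agrees with a continuous $Q$-valued function $\tilde\xi$ outside a set of arbitrarily small measure for $dt+|\eta|$. On that set replace $v$ by $k(t,\tilde\xi)$, and pass to the limit in (5).

We may now choose $\xi$ independently on a null set carrying $\eta_s$ and on its complement. Taking suprema under the integral signs [15, Theorem 14.60] yields (3). *Q.E.D.*

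We return to (P). If $v=Ax+Bu+c$, $q=a-pA-wC$ and $u^*=pB+wE$, then

$$
\begin{aligned}
&[ax+f(t,u)]+[pc+wd+f^*(t,u^*)]-qx-pv\\
&\qquad=[f(t,u)+f^*(t,u^*)-u^*u]+w(Cx+Eu+d).
\end{aligned} \tag{6}
$$

An *extended dual process* is defined as in (D), except that $p$ has bounded variation, starts from $p(t_0-)=p_0$, and has singular derivative $-dW_s\,C$. Here $W_s$ is a finite singular measure on the rows of the first system, with values in $K$. Its cost $\Psi_D$ uses $p_0$ in place of $p(t_0)$ and includes the term $W_s(T)d$.

Integrating (6) along an admissible pair expresses $\Psi_P+\Psi_D$ as the sum of the integral of the right side of (6) and the two terms

$$
l(x(t_0),x(t_1))+m(p_0,p(t_1))-p_0x(t_0)+p(t_1)x(t_1),\qquad \int_TdW_s\,(Cx+d).
$$

All of these are nonnegative. Hence weak duality, $\Psi_P+\Psi_D\ge0$, holds for ordinary and extended dual processes. Equality holds exactly when

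$$
\begin{gathered}
u^*\in\partial f(t,u)\ \text{ and }\ w(Cx+Eu+d)=0\ \text{ a.e.},\qquad \int_TdW_s\,(Cx+d)=0,\\
(p_0,-p(t_1))\in\partial l(x(t_0),x(t_1)).
\end{gathered} \tag{7}
$$

**PROPOSITION 3.** *Let Assumptions 1 through 3 hold, let $\operatorname{ri}C_l\cap\operatorname{ri}C_L\neq\emptyset$, and let $(x,u)$ be optimal. Then (7) holds for an extended dual process with $w$ summable.*

**PROOF.** Take $p$ from Proposition 2, and choose $w$ measurably to attain $M(t,p,\dot p)$ in (2). Linear programming duality gives

$$
\sigma_X(q)=\min\{\zeta d^1:\ \zeta\in K,\ q=-(\zeta C^1,0)\}.
$$

Basic optimal solutions provide a Borel choice with $|\zeta|\le\kappa|q|$. Applied to the density of $\eta_s$ with respect to $|\eta_s|$, this defines $W_s$. Now (3) and weak duality give (7).

Apply (6) at a constant point $(\xi,y)$ that satisfies the inequalities of the first system and has slack at least $1$ in every row of the second. By Assumption 1(iii) we can arrange that $f(t,y)$ is summable. The left side is then summable. The right side is at least $|u^{*1}|-\Gamma+|w^2|$, since $f^1$ is bounded on bounded sets.

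Thus $u^{*1}$ and $w^2$ are summable, and the dual equations show that $w^1C^1$ and $w^1E^1$ are summable. By Carathéodory's theorem we can replace $w^1$, measurably, by a nonnegative vector with the same two products, no larger support, and norm at most $\kappa(|w^1C^1|+|w^1E^1|)$. This preserves (7). *Q.E.D.*

## 4. Removal of the singular part

Fix the processes of Proposition 3. In this section we work with the first system alone and again drop its superscript. We absorb into $a$ the contribution of $p^2$ and $w^2$ to the equation for $p^1$, so that $a$ is now summable. With $W=w\,dt+W_s$,

$$
dp=(a-pA)\,dt-dW\,C,\qquad dW\,E=r\,dt,\qquad r=b-pB, \tag{8}
$$

where $b(t)=f_u(t,u(t))$. We put $s=Cx+Eu+d$ and $I(t)=\{i:s_i(t)=0\}$. The letter $w$ is now free to denote vectors in $K$.

We first need some regularity of the control. The use of the pointwise minimization problem, and the argument at jumps, are classical; compare [8] and [4].

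**PROPOSITION 4.** *After modification on a null set, $u$ and $b$ are absolutely continuous, and $|\dot u|+|\dot b|\le\Gamma(1+|a|)$.*

**PROOF.** Let $U(t,x,p)$ be the minimizer of $f(t,u)-pBu$ subject to $Cx+Eu+d\ge0$. It is bounded on bounded sets of its arguments, because $f$ is superlinear and bounded sets of states in $X$ admit bounded feasible controls. By (7), $u=U(t,x,p)$ a.e. We take this representative on $(t_0,t_1)$.

Compare two values of the arguments of $U$, denoting differences by $\Delta$. The corresponding multipliers $\omega$ satisfy $\Delta\omega\,E=\Delta r$ and $\Delta\omega_i\Delta s_i\le0$. Carathéodory's theorem gives $\Delta r=\zeta E$ with $\zeta\Delta s\le0$ and $|\zeta|\le\kappa|\Delta r|$. Hence

$$
\Delta r\,\Delta u=\zeta(\Delta s-C\Delta x)\le\kappa|\Delta r||\Delta x| .
$$

By Assumption 2 it follows that $U$ is Lipschitz on bounded sets. Thus $x$ is Lipschitz, and $|du|\le\Gamma(dt+|dp|)$.

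At an interior time $\tau$, let $w=W(\{\tau\})\in K$ and let $\Delta$ denote jumps. The function $w(Cx+d)$ is nonnegative and vanishes at $\tau$, so its one-sided derivatives give $wCB\Delta u\ge0$. The points $u(\tau\pm)$ minimize the linear functions $r(\tau\pm)u$ over the same polyhedron, so $\Delta r\Delta u\le0$. Since $\Delta r=\Delta b+wCB$, we get $\Delta b\Delta u\le0$, whence $\Delta u=0$.

So $u$ extends continuously to $T$, and $x$ is continuously differentiable. By (7), each $W_i$ is carried by $\{s_i=0\}$.

Let $\mu$ be Lebesgue measure plus the nonatomic part of $|W|$. Use a prime for the $\mu$-density of the nonatomic part of a derivative. In particular, $t'$ and $W'$ are the densities of $dt$ and of the nonatomic part of $W$. We use the following locality property [1, Proposition 3.92 and Remark 3.93]:

$$
\text{if }g\text{ has bounded variation, the nonatomic part of }dg\text{ vanishes on }\{g=0\}. \tag{9}
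$$

Fix finitely many generators $w^j$ of $K$. If $\operatorname{supp}w^j\subset I(\tau)$ at an interior time, then $w^j(Cx+d)$ has a minimum there, so $w^jC(Ax+Bu+c)$ vanishes at $\tau$. Also $r(\tau)\in V_{I(\tau)}$. Apply (9) to these functions, to the $s_i$, and to the projections of $r$ on the spaces $V_I^\perp$. For $\mu$-almost every $\tau$ we obtain

$$
E_iu'=-t'C_i\dot x,\qquad w^jCBu'=-t'w^jCA\dot x,\qquad r'\in V_{I(\tau)}, \tag{10}
$$

whenever $i\in I(\tau)$ and $\operatorname{supp}w^j\subset I(\tau)$.

Since $W'E=t'r$, Hoffman's error bound for linear systems [9] gives $w\in K$, supported in $I(\tau)$, with $|W'-w|\le\Gamma t'$. Put $h=t'(1+|a|)$ and $g=r'-wCB$. By (8), $|b'-g|\le\Gamma h$. The vector $g$ is in the span of the rows multiplying $u'$ in (10), so $|gu'|\le\Gamma t'|g|$.

Finally, apply Assumption 2 to increments over intervals centred at $\tau$, divide by their $\mu$-measures, and let the intervals shrink. For some $\alpha>0$ this gives, $\mu$-a.e.,

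$$
|b'|\le\Gamma(t'+|u'|),\qquad b'u'\ge\alpha|u'|^2-\Gamma t'|u'| .
$$

Together these estimates yield $|u'|^2\le\Gamma(h|u'|+h^2)$. Hence $|u'|+|b'|\le\Gamma h$. *Q.E.D.*

Now keep $x,u,b$ fixed. Let $\mathcal W$ be the set of nonnegative measures $W$ on $T$ such that $\int dW\,s=0$ and (8) holds for a function $p$ with the given values $p(t_0-)$ and $p(t_1)$. This set is nonempty. The next proposition is the central step.

**PROPOSITION 5.** *Under Assumption 4, some member of $\mathcal W$ is absolutely continuous on $(t_0,t_1)$, with density of norm at most $\kappa(|a|+|p|+|b|+|\dot b|)$.*

**PROOF.** Choose $\kappa_0$ so that, whenever $(wCA,wCB)$ is a combination of the rows $(C_i,E_i)$, $i\in I$, the coefficients can be taken to have norm at most $\kappa_0|w|$. Put $\lambda=\kappa_0+1$. The variation of constants formula shows that $\mathcal W$ is weak* closed. We may therefore choose $W\in\mathcal W$ minimizing

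$$
\int_Te^{-\lambda t}\,d|W|. \tag{11}
$$

Let $p,r$ correspond to this measure, and let $\omega$ be the density of its absolutely continuous part. Let $V(q)$ be the intersection of all the spaces $V_J$ containing $q$. Let $Q_\tau$ be the cone generated by the rows $E_i$, $i\in I(\tau)$.

*We claim that there are no $\tau\in(t_0,t_1)$, nonzero $w\in K$ and nonnegative scalar measure $\nu$ such that*

$$
w\nu\le W,\qquad \nu([\tau,\tau+h])>0\ \text{ for all }h>0,\qquad wCB\in V(r(\tau+))-Q_\tau . \tag{12}
$$

Suppose there are. Put $S=\operatorname{supp}w$ and $\varphi=ws=w(Cx+d)$. Continuity of $s$ gives $S\subset I(\tau)$, so $\varphi(\tau)=\dot\varphi(\tau)=0$. We reach a contradiction in three steps.

*Step 1: representations of $wCB$.* Put $J(t)=\{i:\omega_i(t)\ge\delta\}$. For almost every $t$,

$$
\operatorname{dist}(r(\tau+),V_{J(t)})\le|r(\tau+)-r(t)|+\kappa\delta .
$$

There are only finitely many spaces $V_J$. So for small $\delta,h>0$, with $\tau+h<t_1$, almost every $t\in(\tau,\tau+h)$ satisfies $J(t)\subset I(t)\subset I(\tau)$ and $r(\tau+)\in V_{J(t)}$.

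Consider any $J\subset I(\tau)$ with $r(\tau+)\in V_J$. By (12) there is a vector $\zeta^J$, supported in $I(\tau)$, with

$$
\zeta^JE=wCB,\qquad \zeta^J_i\le0\quad(i\notin J\cup S). \tag{13}
$$

Put $I_J=S\cup\operatorname{supp}\zeta^J$. By Carathéodory's theorem in the quotient by $V_S$, we can arrange that the rows $E_i$, $i\in I_J\setminus S$, are independent modulo $V_S$.

If $(w,I_J)$ is not critical, we can also arrange that

$$
\zeta^JC=wCA,\qquad |\zeta^J|\le\kappa_0|w| . \tag{14}
$$

Indeed, some vector supported in $I_J$ satisfies (14) and the equation in (13). By independence it agrees with the previous choice outside $S$.

*Step 2: the constraint stays active.* The function

$$
g_J=\dot\varphi-\zeta^Js=(wCA-\zeta^JC)x+wCc-\zeta^Jd
$$

is continuously differentiable and vanishes at $\tau$. In the noncritical case it vanishes identically.

In the critical case put $v=\dot x(\tau)$. Any $\zeta$ supported in $I_J$ with $\zeta E=0$ is supported in $S$. For small $\varepsilon$, the functions $(w\pm\varepsilon\zeta)(Cx+d)$ are then nonnegative and vanish at $\tau$. Hence $\zeta Cv=0$. It follows that the equations $C_iv+E_iy=0$, $i\in I_J$, have a solution $y$. Assumption 4 now gives

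$$
\dot g_J(\tau)=(wCA-\zeta^JC)v=wC(Av+By)<0 .
$$

After decreasing $h$, we have $g_J<0$ on $(\tau,\tau+h]$ in every critical case.

Fix $\Gamma>0$ with $\zeta_i^J\le\Gamma w_i$ for all $i\in S$ and all $J$. Since $s_i(t)=0$ for $i\in J(t)$, (13) gives

$$
\dot\varphi\le\Gamma\varphi+g_{J(t)}\le\Gamma\varphi\qquad\text{a.e. on }(\tau,\tau+h).
$$

As $\varphi\ge0$ and $\varphi(\tau)=0$, we conclude that $\varphi=0$ on $[\tau,\tau+h]$. The first inequality then shows that $(w,I_{J(t)})$ is noncritical for almost every $t$ in this interval. Thus $\zeta(t)=\zeta^{J(t)}$ satisfies (13), (14) and $\zeta s=0$ a.e. there.

*Step 3: moving mass forward.* Let $\nu_0$ be the restriction of $\nu$ to $[\tau,\tau+h/2]$. Let $\chi$ equal $1$ up to $\tau+h/2$, decrease linearly to $0$ at $\tau+h$, and vanish thereafter. Put $\theta=0$ before $\tau$, and

$$
\theta(t)=\varepsilon\chi(t)\int_{[\tau,t]}e^{\Gamma(\sigma-t)}\,d\nu_0(\sigma)\qquad(t\ge\tau).
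$$

Then $\theta\ge0$, $\int\theta\,dt>0$, and $d\theta=\varepsilon\,d\nu_0-\rho\,dt$ with $\rho\ge\Gamma\theta$. Define

$$
\tilde p=p+\theta wC,\qquad
\tilde W=W-w\,d\theta-\theta\zeta\,dt=(W-\varepsilon w\nu_0)+(\rho w-\theta\zeta)\,dt .
$$

For $\varepsilon\le1$, the components of $\tilde W$ in $S$ are nonnegative. Outside $S$, we have $\zeta_i(t)>0$ only where $\omega_i(t)\ge\delta$. So $\tilde W\ge0$ for small $\varepsilon$.

By (13) and (14), the pair $(\tilde p,\tilde W)$ satisfies (8). The endpoint values are unchanged. Also $\int d\tilde W\,s=0$, since $ws=\zeta s=0$ on the interval concerned. Hence $\tilde W\in\mathcal W$. Integration by parts shows that the change in (11) is at most

$$
(\kappa_0-\lambda)|w|\int_Te^{-\lambda t}\theta\,dt<0 .
$$

This contradiction proves the claim.

If $W$ had an interior atom $w$ at $\tau$, then $w\in K$ and $wCB=r(\tau+)-r(\tau-)$. Moreover $r(\tau-)\in Q_\tau$, since $r=\omega E\in Q_\tau$ a.e. near $\tau$. The unit mass at $\tau$ would then satisfy (12). So there are no interior atoms, and $r$ is continuous on $(t_0,t_1)$.

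On this interval take densities with respect to $\mu=dt+|W|$. By (8) and (9), $\mu$-almost everywhere,

$$
W'E=t'r,\qquad r'=W'CB+t'(\dot b-aB+pAB)\in V(r). \tag{15}
$$

Suppose that, on a set of positive measure, there is a nonzero $w\in K$ with $\operatorname{supp}w\subset\operatorname{supp}W'$ and $wCB\in V(r)$. There are finitely many supports and spaces. So one $w$ serves on a set $N$ of positive measure, and we may assume $W'\ge\varepsilon w$ on $N$ for some $\varepsilon>0$. Put $\nu=\varepsilon\mu|_N$. Since $\nu$ is nonatomic, $\nu$-almost every $\tau\in N$ satisfies (12), which is impossible.

Hence, $\mu$-a.e., the linear map $w\mapsto(wE,\ wCB\bmod V(r))$ annihilates no nonzero nonnegative vector supported in $\operatorname{supp}W'$. Compactness of the unit simplex, for each of the finitely many supports and spaces, gives

$$
|W'|\le\kappa\big(|W'E|+\operatorname{dist}(W'CB,V(r))\big).
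$$

By (15), the right side is at most $\kappa t'(|a|+|p|+|b|+|\dot b|)$. *Q.E.D.*

## 5. Existence and strong duality

We can now prove the main theorem.

**THEOREM 1.** *Let Assumptions 1 through 3 hold.*

(a) *If $\operatorname{ri}C_m\cap\operatorname{ri}C_M\ne\emptyset$, then $\inf\Psi_P=-\inf\Psi_D>-\infty$. When this value is finite, (P) has an optimal solution.*

(b) *Let Assumption 4 hold and let $\operatorname{ri}C_l\cap\operatorname{ri}C_L\ne\emptyset$. Suppose that $X=\mathbf R^n$ or that (P) has an optimal solution. Then $+\infty>\inf\Psi_P=-\inf\Psi_D$. When this value is finite, (D) has an optimal solution.*

(c) *If Assumption 4 and both relative interior conditions hold, then both problems have optimal solutions and*

$$
\min\Psi_P=-\min\Psi_D .
$$

*If in addition the second system is absent, the dual solution can be chosen with $p$ Lipschitz and $w$ bounded.*

**PROOF.** (a) By Proposition 1, we can apply Proposition 2 to $(m,M)$, with $\mathbf R^n$ as the polyhedron. The dual data are then $(l,L)$. If $\inf\Phi_D$ is finite, (3) forces the singular part to vanish, because the support function of $\mathbf R^n$ is infinite away from $0$. We obtain an absolutely continuous $x$ with $\Phi_P(x)\le-\inf\Phi_D$, and weak duality gives the assertion. If $\inf\Phi_D=-\infty$, weak duality alone suffices.

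(b) If $X=\mathbf R^n$, use the same argument with $(l,L)$. If (P) has an optimal solution $(x,u)$, take the process of Proposition 3 and replace its first-system part by the one from Proposition 5. The equations for $p^2$ and $u^{*2}$ involve neither $p^1$ nor the first-system multiplier. So we still have an extended dual process satisfying (7). Its singular part consists only of atoms $w_0,w_1\in K$ at $t_0,t_1$.

By complementarity, $n_j=-(w_jC^1,0)$ is normal to $X$ at $x(t_j)$. Let $\hat p$ be the absolutely continuous arc that agrees with $p$ on $(t_0,t_1)$. Then

$$
(\hat p(t_0),-\hat p(t_1))=(p_0,-p(t_1))+(n_0,n_1).
$$

This belongs to $\partial l(x(t_0),x(t_1))$, because $\operatorname{dom}l\subset X\times X$. We have obtained an ordinary dual process satisfying (7). It is therefore optimal, and there is no gap.

(c) The value is finite by (a) and Proposition 2. So (P) has a solution, and the construction in (b) applies. Without the second system the function $a$ of Section 4 is bounded, and Propositions 4 and 5 give the last statement. *Q.E.D.*

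When the first system is absent, Assumptions 2 through 4 hold automatically and $X=\mathbf R^n$. Parts (a) and (b) are then Theorem 3 of [10].

The proof uses Assumption 4 only at the points $(x^1(\tau),u^1(\tau))$ of the optimal pair. It therefore covers the case in which no nonzero $w\in K$ supported in $I(\tau)$ has $wC^1B^1\in V_{I(\tau)}$. This is the form that positive linear independence takes for the first system. The following corollary requires no independence.

**COROLLARY 1.** *Let Assumptions 1 through 3 and both relative interior conditions hold. Suppose that each inequality of the first system involves only the state or only the control, and that each nonzero row of $C^1$ is a left eigenvector of $A^1$. Then the conclusions of Theorem 1(c) hold.*

**PROOF.** Let $w\in K$ be supported in $I$, with $wC^1B^1\in V_I$. Then $(wC^1A^1,0)$ is a combination of the state rows in $I$, and $(0,wC^1B^1)$ is a combination of the control rows in $I$. So no pair is critical. *Q.E.D.*

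This applies, for example, to storage models with diagonal $A^1$, bounds on the states, arbitrary $B^1$, and any polyhedron of controls.

Selection of the costate is essential even in this class. Take $\dot x=u$, $x\ge0$, $u\ge0$, with $a=0$, $f=u+u^2/2$, and $l(\xi_0,\xi_1)=\xi_0$ on $X\times X$. The solution is $x=0$. Every nonincreasing right-continuous function with values in $[0,1]$ is a costate satisfying (7).

We next show that Assumption 4 is the exact condition, up to closure.

**THEOREM 2.** *Let the second system be absent, and fix $A,B,C,E$. Let $G$ be the set of $(c,d)$ for which Assumption 4 fails. Let $G_0$ be the set of $(c,d)$ for which there are $T,a,f,l$ satisfying Assumptions 1 through 3 and both relative interior conditions, such that (D) has no optimal solution. Then*

$$
G=\operatorname{cl}G_0 .
$$

*The set $G$ is a finite union of polyhedral cones, and it is empty exactly when there is no critical pair.*

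**PROOF.** Put $K_I=\{w\in K:\operatorname{supp}w\subset I,\ wCB\in V_I\}$. Call a critical pair $(w,I)$, with $S=\operatorname{supp}w$, *reduced* if $w$ spans an extreme ray of $K_I$ and the rows $E_i$, $i\in I\setminus S$, are independent modulo $V_S$. Up to scaling there are finitely many reduced pairs.

Suppose a critical pair $(w,I)$ is grazed. Write $w$ as a sum of extreme vectors of $K_I$. At least one summand is critical, and the noncritical summands contribute zero to $wC(Av+By)$. So some critical summand satisfies (1). Replace $w$ by it, and delete indices from $I\setminus S$ for as long as $V_I$ is unchanged. This gives a grazed reduced pair.

For each reduced pair, the conditions for grazing are homogeneous and linear in $(x,u,y,c,d)$. Hence $G$ is a finite union of polyhedral cones. Every critical pair is grazed when $(c,d)=0$. This proves the last sentence of the theorem. With Theorem 1(c) it also gives $\operatorname{cl}G_0\subset G$.

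For the converse, let a reduced pair $(w,I)$ be grazed. Translate the state and control so that the grazing point is the origin. Then $v=c$, $d\ge0$, and $d_i=0$ for $i\in I$. By criticality there is $(\xi,y_0)$, annihilated by the rows $(C_i,E_i)$, $i\in I$, with $wC(A\xi+By_0)>0$. Add a small positive multiple of it to $(c,y)$, and increase $d_i$ slightly for $i\notin I$. After this arbitrarily small change,

$$
d_i>0\ \ (i\notin I),\qquad d_i=0=C_ic+E_iy\ \ (i\in I),\qquad wC(Ac+By)>0 .
$$

We show that such a pair $(c,d)$ belongs to $G_0$. Observe first that

$$
\operatorname{supp}\zeta\subset I,\quad \zeta E=0,\quad \zeta CB\in V_I\quad\Longrightarrow\quad \zeta\in\mathbf Rw. \tag{16}
$$

Indeed, such a $\zeta$ is supported in $S$, so $w\pm\varepsilon\zeta\in K_I$ for small $\varepsilon$.

*The trajectory.* Fix $j\in S$ and put $J=I\setminus\{j\}$. Since $wE=0$, we have $V_J=V_I$. Let $Y$ be the space of vectors $z$ for which the equations $C_iz+E_iu=0$, $i\in J$, have a solution $u$. Its annihilator is

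$$
Y^\perp=\{\zeta C:\ \operatorname{supp}\zeta\subset J,\ \zeta E=0\}.
$$

By (16), no nonzero member of $Y^\perp$ annihilates $BV_J^\perp$. Thus $Y+BV_J^\perp=\mathbf R^n$. There is consequently a linear map $R$ on $Y$ such that

$$
C_iz+E_iRz=0\ \ (i\in J),\qquad Hz:=Az+BRz\in Y .
$$

As $c\in Y$, we can solve $\dot x=Hx+c$, $x(0)=0$, in $Y$. Put $u=Rx$.

The slacks $s_i$, $i\in J$, vanish identically, and $w_js_j=wCx=:\varphi$. We have $\varphi(0)=\dot\varphi(0)=0$. Since $Rc-y\in V_J^\perp$ and $wCB\in V_J$,

$$
\ddot\varphi(0)=wC(Ac+BRc)=wC(Ac+By)>0 .
$$

So on a small interval $T=[-h,h]$ the pair is admissible. Its active set is exactly $J$ for $t\ne0$, and is $I$ for $t=0$.

Since $wC\ne0$, (16) also shows that the rows $(C_i,E_i)$, $i\in I$, are independent. Choose $(z_0,y_1)$ on which they are all positive, and solve $\dot z=Az+By_1$, $z(0)=z_0$. After decreasing $h$, the pair $(x+\varepsilon z,u+\varepsilon y_1)$ satisfies all the inequalities strictly for small $\varepsilon>0$. Its state therefore stays in $\operatorname{int}X$.

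*The cost.* Write $wCB=(\omega^+-\omega^-)E$, with $\omega^\pm\ge0$ supported in $J$. Let $\omega(t)$ equal $\omega^-$ for $t<0$ and $\omega^+$ for $t\ge0$. Let $W$ be $\omega\,dt$ plus an atom $w$ at $0$, and solve

$$
dp=-pA\,dt-dW\,C,\qquad p(-h)=0 .
$$

The jumps in $b=pB+\omega E$ cancel, so $b$ is Lipschitz. Take $a=0$ and

$$
f(t,\tilde u)=\tfrac12\|\tilde u-u(t)\|^2+b(t)\tilde u,
$$

$$
l(\xi_0,\xi_1)=\|\xi_0-x(-h)\|^2+\|\xi_1-x(h)\|^2-p(h)\xi_1
$$

on $X\times X$, with $l=+\infty$ elsewhere.

Assumptions 1 through 3 hold. So do both relative interior conditions, since $m$ is finite and $C_L$ meets $\operatorname{int}C_l$. Conditions (7) are satisfied, so $(x,u)$ is optimal. By Theorem 1(a) there is no duality gap.

*Nonattainment.* Suppose (D) has an optimal solution, with costate $\tilde p$. By (7), its $u^*$ equals $b$ and its multiplier is supported in $J$ a.e. Hence $q=\tilde p-p$ satisfies, away from $0$,

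$$
\dot q=-qA-\zeta C,\qquad qB+\zeta E=0,\qquad \operatorname{supp}\zeta(t)\subset J .
$$

For every solution of $\dot z=Hz$ in $Y$, it follows that $d(qz)/dt=-\zeta(Cz+ERz)=0$.

By the endpoint condition, $q(-h)$ and $-q(h)$ are normal to $X$ at $x(-h)$ and $x(h)$. The active set at these times is $J$, so these normals lie in $Y^\perp$. Therefore $q(0-)$ and $q(0+)$ lie in $Y^\perp$, and so does their difference $wC$. But $x(h)\in Y$ and $wCx(h)=\varphi(h)>0$, a contradiction. *Q.E.D.*

We finish with two examples, both with $T=[-1,1]$ and $a=0$, which explain two other hypotheses of Theorem 1.

First, the cost of the first system cannot be allowed to be merely measurable in $t$. Take $\dot x=u$, $x\ge0$, with $f=u^2/2-u\operatorname{sgn}t$ and $l=\xi_0+\xi_1$ on $X\times X$. There is no critical pair, and $\Psi_P=2x(0)+\int u^2/2$. The solution is $x=0$, but (7) forces $p=-\operatorname{sgn}t$ a.e.

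Second, solvability of (P) cannot be omitted from part (b) when $X\ne\mathbf R^n$. Take

$$
\dot x_1=u+x_2,\qquad \dot x_2=x_3,\qquad \dot x_3=0,\qquad x_1\ge0,\qquad f=u^2/2 .
$$

Put $z(t)=(t^2/2,t,1)$ and $e=(1,0,0)$, and let $l$ be the indicator of

$$
\{(\sigma z(-1)-e,\ \sigma z(1)-e):\ \sigma\ge2\}.
$$

Assumptions 1 through 4 hold, and any $\sigma>2$ gives a point of $\operatorname{ri}C_l\cap\operatorname{ri}C_L$. Along a pair of finite cost, $x_1-\sigma t^2/2$ has derivative $u$, equals $-1$ at both ends, and is nonnegative at $0$. Thus $\inf\Psi_P\ge1$. In (D), finiteness of $m$ requires $\int t^2w\,dt\le0$. Hence $w=0$ and $\inf\Psi_D=0$, so there is a duality gap.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of bounded variation and free discontinuity problems* (Oxford University Press, 2000).

[2] J. A. Becerril and K. L. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints", arXiv:2608.13834 (2026).

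[3] J. Becerril and C. Hermosilla, "Optimality conditions for linear-convex optimal control problems with mixed constraints", *J. Optim. Theory Appl.* 194 (2022), 795–820.

[4] J. F. Bonnans, "Lipschitz solutions of optimal control problems with state constraints of arbitrary order", *Ann. Acad. Rom. Sci. Ser. Math. Appl.* 2 (2010), 78–98.

[5] A. V. Dmitruk and N. P. Osmolovskii, "Local minimum principle for an optimal control problem with a nonregular mixed constraint", arXiv:2202.01707 (2022).

[6] H. Frankowska, "Regularity of minimizers and of adjoint states in optimal control under state constraints", *J. Convex Anal.* 13 (2006), 299–328.

[7] G. N. Galbraith and R. B. Vinter, "Lipschitz continuity of optimal controls for state constrained problems", *SIAM J. Control Optim.* 42 (2003), 1727–1744.

[8] W. W. Hager, "Lipschitz continuity for constrained processes", *SIAM J. Control Optim.* 17 (1979), 321–338.

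[9] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[10] J. M. Murray, "Simple nonlinear dual control problems", *J. Austral. Math. Soc. Ser. B* (1985).

[11] T. Pennanen and A.-P. Perkkiö, "Duality in convex problems of Bolza over functions of bounded variation", arXiv:1309.2121 (2013).

[12] R. T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).

[13] R. T. Rockafellar, "Existence and duality theorems for convex problems of Bolza", *Trans. Amer. Math. Soc.* 159 (1971), 1–40.

[14] R. T. Rockafellar, "State constraints in convex control problems of Bolza", *SIAM J. Control* 10 (1972), 691–715.

[15] R. T. Rockafellar and R. J-B. Wets, *Variational analysis* (Springer, 1998).

[16] I. A. Shvartsman and R. B. Vinter, "Regularity properties of optimal controls for problems with time-varying state and control constraints", *Nonlinear Anal.* 65 (2006), 448–474.
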